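\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Sharp rates for estimating the correlation between random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependence between two samples of networks can be measured by the Spearman correlation of the random parameters that generate them. Fujita, Takahashi, Balardin, and Sato estimate it by ranking spectral radii. For $k$ pairs of Erd\H{o}s--R\'enyi graphs on $n$ vertices, they prove consistency when $n$ is large enough in terms of $k$, with no rate. We remove the restriction on $n$ and determine the attainable accuracy. Suppose that the parameters have bounded marginal densities of smoothness $\alpha$ and a joint law of smoothness $\beta$, and put $\gamma=1+\alpha+\beta$. The worst-case error of the spectral estimator has order $k^{-1/2}+n^{-\min(\gamma,2)}$, with a logarithmic gap in one range of $(\alpha,\beta)$, and ranking any other graph feature cannot beat this order. The minimax error over all estimators has exact order $k^{-1/2}+\min(n\sqrt{\log k},n^2)^{-\gamma}$ for all $k$ and $n$, and an explicit estimator attains it. We also obtain the leading bias and the limit law of the spectral estimator.
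\end{abstract}

\section{Introduction}

Neuroimaging studies often provide several networks for each subject, one for each brain system, and ask whether two systems vary together across subjects. Fujita et al.\ (\cite{Fujita}) made this question precise. They regard the parameter of each graph as random and define the correlation between graphs as the Spearman correlation $\rho$ of the parameters. To estimate it, they use the sample Spearman correlation $\hat\rho_\lambda$ of the spectral radii.

Their Proposition 1 justifies this for Erd\H{o}s--R\'enyi (ER) graphs: $\hat\rho_\lambda$ is close to $\rho$ with high probability if the number $k$ of subjects is large and the number $n$ of vertices exceeds an unspecified $n_0(k)$. The proof requires all the ranks to be recovered correctly. It does not cover the situation of their own data, where subjects outnumber vertices. It also leaves open how large the error is and whether another estimator would do better. Later work on graph independence, such as \cite{Song} and \cite{Wen}, concerns dependence between the edges or latent positions of graphs, which is a different target.

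The closest results come from measurement error and binomial mixtures, since the edge count of an ER graph is binomial with $N=\binom n2$ trials. Small-noise bias expansions are known for rank correlations (\cite{Kitagawa}) and for distribution functions (\cite{Jochmans}). Minimax deconvolution of the bilinear functional $\mathbb P(X<Y)$ under a fixed noise law is treated in \cite{Dattner}. In binomial mixtures, the resolution $(N\min(\log k,N))^{-1/2}$ governs estimation in Wasserstein distance (\cite{Tian}; \cite{Vinayak}). This includes paired counts when $N\lesssim k^{1/8-\epsilon}$ (\cite{VKK}). Recently, minimax rates were found for a smooth mixing density at a point (\cite{Lee}) and for threshold functionals (\cite{Lin}). The last two targets are linear in a univariate mixing law. In contrast, $\rho$ is cubic in a bivariate law that may be singular. To our knowledge, neither its minimax rate nor the rate of $\hat\rho_\lambda$ has been determined.

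Here we study both, over classes with smoothness indices $0\le\beta\le\alpha$ and $\gamma=1+\alpha+\beta$. The case $\gamma=1$ assumes only bounded marginal densities. Write $R$ for the worst-case root mean squared error. Propositions \ref{p:spec} and \ref{p:feature} show that $\hat\rho_\lambda$ is consistent however $k$ and $n$ tend to infinity, and that
\begin{equation}\label{e:main1}
R(\hat\rho_\lambda)\asymp k^{-1/2}+n^{-\min(\gamma,2)}\qquad\text{if $\gamma<2$ or $\beta>1/2$}.
\end{equation}
In the remaining cases our bounds differ by at most a factor $\log^{3/2}n$. The lower bound holds for every graph feature used in place of the spectral radius. Propositions \ref{p:upper} and \ref{p:lower} show that, in all cases and for all $k,n\ge3$,
\begin{equation}\label{e:main2}
\inf_{\hat\rho}R(\hat\rho)\asymp k^{-1/2}+\Delta^{-\gamma},\qquad \Delta=\min\big(n\sqrt{\log k},\,n^2\big).
\end{equation}
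Thus, when $\gamma>2$, the optimal estimator improves on every ranking method by a power of $n$ in large samples.

We borrow three ideas. The inversion of binomial noise in the Legendre basis, and the use of perturbations orthogonal to polynomials of low degree, are as in \cite{Lee}. Estimating a nonlinear functional by a truncated $U$-statistic follows \cite{Bickel}. The expansion of the spectral radius goes back to \cite{Furedi}. What makes the rates computable is that comparing two parameters and comparing two edge counts both act as tridiagonal operators in the Legendre basis.

\section{Description of the method}

\subsection{Graph}

Throughout, $k,n\ge3$ and $N=\binom n2$. For a graph $G$ on $n$ vertices, $m=m(G)$ is the number of edges and $\lambda=\lambda(G)$ is the largest eigenvalue of the adjacency matrix. A \emph{feature} is any real function $\Phi$ of a graph, possibly depending on $k$ and $n$.

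We write $\E_p$ for expectation when $G$ is ER with edge probability $p$. We write $\E_0$ when this probability is a uniform random variable $\theta$ on $[0,1]$. In that case $m$ has the uniform law $\mu$ on $\{0,\dots,N\}$, and $\theta$ given $G$ is $\mathrm{Beta}(m+1,N-m+1)$.

\subsection{Correlation between graphs}

Let $(\Theta_i^1,\Theta_i^2)$, $i=1,\dots,k$, be i.i.d.\ with law $F$ on $[0,1]^2$ and continuous marginals $F_1,F_2$. Given these parameters, the graphs $G_i^l$ are independent ER graphs with edge probabilities $\Theta_i^l$. Only the graphs are observed. The target is
\[
\rho=12\,\E[F_1(\Theta^1)F_2(\Theta^2)]-3=3\,\E[\sgn(\Theta_1^1-\Theta_2^1)\sgn(\Theta_1^2-\Theta_3^2)].
\]

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. For integer $s$, the squared Sobolev norm $\|u\|_{H^s}^2$ is the sum of the squared $L^2$ norms of the derivatives of order at most $s$. For other $s$ it is defined by complex interpolation between the neighboring integers. In particular, $\|1\|_{H^s}=1$.

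Fix $0\le\beta\le\alpha$ and $L>1$. The class $\cF$ consists of the laws such that
\begin{itemize}
\item the marginals have densities $f_l\le L$ with $\|f_l\|_{H^\alpha}\le L$;
\item if $\beta>0$, there is a joint density with $H^\beta$ norm at most $L$.
\end{itemize}
When $\beta=0$ the copula is arbitrary. Put
\[
\gamma=1+\alpha+\beta,\qquad R(\hat\rho)=\sup_{F\in\cF}\big(\E(\hat\rho-\rho)^2\big)^{1/2}.
\]
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha,\beta,L$ and on the tuning constant $\kappa$ of Section \ref{s:opt}, but not on $k$, $n$ or $F$.

\subsubsection{Rank statistics and their bias}

Let $\hat\rho_\Phi$ be the sample Spearman correlation of the pairs $(\Phi(G_i^1),\Phi(G_i^2))$. Ties are broken by independent uniform labels attached to the $2k$ graphs. Let $\hat\rho_\Theta$ be the same statistic computed from the unobserved parameters.

Let $X_i$ collect the parameters, graphs and labels of subject $i$. Let $U(h)$ be the average of $h(X_a,X_b,X_c)$ over ordered triples of distinct indices. Counting pairs of triples by the size of their overlap gives
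\begin{equation}\label{e:var}
\Var U(h)\lesssim k^{-1}\max_{a\le3}\E\big(\E[h\mid X_a]\big)^2+k^{-2}\E h^2 .
\end{equation}
In terms of the ranks $r_i^l$,
\[
\hat\rho_\Phi=\frac{3}{k(k^2-1)}\sum_{a,b,c}\sgn(r_a^1-r_b^1)\sgn(r_a^2-r_c^2)=U(h_\Phi)+O(1/k),
\]
where $h_\Phi=3\sgn(r_1^1-r_2^1)\sgn(r_1^2-r_3^2)$ depends only on $X_1,X_2,X_3$ (\cite{Hoeffding}). Likewise $\hat\rho_\Theta=U(h_\Theta)+O(1/k)$, with $\E h_\Theta=\rho$.

Let $S$ be the integral operator on $[0,1]$ with kernel $\sgn(x-y)$, so that $Sf_l=2F_l-1$. Let $S^\Phi$ have the antisymmetric kernel
\[
s^\Phi(x,y)=\E\sgn(\Phi(G)-\Phi(G')),
\]
where $G,G'$ are independent ER graphs with parameters $x,y$. For an operator $S'$ put $\rho[S']=3\E[S'f_1(\Theta^1)\,S'f_2(\Theta^2)]$. Then $\rho[S]=\rho$ and $\rho[S^\Phi]=\E h_\Phi$.

Define $g_1(x)=f_1(x)\E[Sf_2(\Theta^2)\mid\Theta^1=x]$, and define $g_2$ symmetrically. Then $|g_l|\le L$ and $\|g_l\|_{H^\beta}\le L$. Indeed, for $\beta>0$ the function $g_1$ is the integral in $y$ of the joint density against a function bounded by one, and this operation contracts every Sobolev norm. Expanding the product and using the Cauchy--Schwarz inequality, we get
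\begin{equation}\label{e:bias}
\Big|\rho[S+K]-\rho-3\sum_{l=1}^2\langle Kf_l,g_l\rangle\Big|\le3L\|Kf_1\|\,\|Kf_2\| .
\end{equation}

\subsubsection{Legendre expansions}

Let $\phi_j(x)=\sqrt{2j+1}\,P_j(2x-1)$ be the orthonormal Legendre polynomials, and write $u_j=\langle u,\phi_j\rangle$. For integer $s$ and polynomial $u$,
\[
\int_0^1(x(1-x))^s\,u^{(s)}(x)^2dx=\sum_{j\ge s}\frac{(j+s)!}{(j-s)!}u_j^2
\]
(see \cite{Szego} for these classical identities). By density and interpolation, $\sum_j(j+1)^{2s}u_j^2\lesssim\|u\|_{H^s}^2$ for each fixed $s\ge0$.

The identity $(2j+1)P_j=P_{j+1}'-P_{j-1}'$ gives
\begin{equation}\label{e:tri}
S\phi_j=c_j\phi_{j+1}-c_{j-1}\phi_{j-1},\qquad c_j=((2j+1)(2j+3))^{-1/2},
\end{equation}
where the second term is absent for $j=0$. For a bounded sequence $w=(w_j)$, set
\[
S_wu=\sum_{j\ge0}w_jc_j(u_j\phi_{j+1}-u_{j+1}\phi_j).
\]
Thus $S=S_{\mathbf 1}$. For $F\in\cF$, the Cauchy--Schwarz inequality yields
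\begin{equation}\label{e:Sw}
|\langle S_wf_l,g_l\rangle|\lesssim\sup_j\frac{|w_j|}{(j+1)^{\gamma}},\qquad
\|S_wf_l\|\lesssim\sup_j\frac{|w_j|}{(j+1)^{1+\alpha}} .
\end{equation}

Define $Tu(m)=\E_0[u(\theta)\mid m]$. Its adjoint, from $L^2(\mu)$ to $L^2[0,1]$, is $T^*Q(p)=\E_pQ(m)$. The beta and binomial moments are
\begin{equation}\label{e:mom}
T[x^j]=\prod_{i=1}^j\frac{m+i}{N+1+i},\qquad T^*\Big[\prod_{i=0}^{j-1}(m-i)\Big]=x^j\prod_{i=0}^{j-1}(N-i).
\end{equation}
So $T^*T$ is self-adjoint and does not raise degrees. It follows, as in \cite{Derriennic}, that
\[
T^*T\phi_j=\sigma_j^2\phi_j,\qquad\sigma_j^2=\prod_{i=1}^j\frac{N+1-i}{N+1+i},
\]
with $\sigma_j=0$ for $j>N$. We have $\log\frac{1+t}{1-t}\ge2t$ on $[0,1)$ and $\log\frac{1+t}{1-t}\le2t\log3$ on $[0,1/2]$. Hence
\begin{equation}\label{e:sigma}
\sigma_j^2\le e^{-j^2/(N+1)}\ \text{ for all }j,\qquad
\sigma_j^{-2}\le3^{j(j+1)/(N+1)}\ \text{ for }j\le\tfrac{N+1}2 .
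\end{equation}
In particular, $\sigma_j^{-2}-1\lesssim j^2/n^2$ for $j\le n$. (The values $n=3,4$ are absorbed in the constant.)

\subsubsection{Laws used in the lower bounds}

Let $\mathbb P_0$ be the law of the $2k$ graphs when $F$ is uniform on the square, in which case $\rho=0$. Let $\mathbb P_F$ be their law under $F\in\cF$. By the Cauchy--Schwarz inequality, any estimator satisfies
\begin{equation}\label{e:two}
|\E_{\mathbb P_F}\hat\rho-\E_{\mathbb P_0}\hat\rho|\le\big(\chi^2(\mathbb P_F,\mathbb P_0)\Var_{\mathbb P_0}\hat\rho\big)^{1/2}.
\end{equation}
If this divergence is at most one, then $|\rho(F)|\le3R(\hat\rho)$.

For small $\eta>0$, the density
\begin{equation}\label{e:fgm}
1+\eta(2x-1)(2y-1)
\end{equation}
belongs to $\cF$ and has $\rho=\eta/3$. With $\eta/\sqrt k$ in place of $\eta$, the divergence is at most $(1+\eta^2/(9k))^k-1\le1$, because passing from parameters to graphs cannot increase it. Hence
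\begin{equation}\label{e:param}
R(\hat\rho)\gtrsim k^{-1/2}\quad\text{for every estimator.}
\end{equation}

We also need a second family. Let $M\ge1$, and suppose that $u$ and $v=MSu$ satisfy
\begin{equation}\label{e:uv}
\int u=\int v=0,\quad \|u\|_\infty+\|v\|_\infty\lesssim1,\quad \|u^{(i)}\|+\|v^{(i)}\|\lesssim M^i\ \ (i\le\lceil\alpha\rceil).
\end{equation}
By interpolation, their $H^s$ norms are $O(M^s)$ for $s\le\alpha$. So, for a small constant $\eta>0$,
\begin{equation}\label{e:pert}
f(x,y)=1+\eta M^{-\alpha}u(x)+\eta M^{-\beta}v(x)(2y-1)
\end{equation}
is a density in $\cF$. Its marginals are $f_1=1+\eta M^{-\alpha}u$ and $f_2=1$. Since $Sf_2=2y-1$,
\begin{equation}\label{e:rhopert}
\rho=\eta M^{-\beta}\langle v,Sf_1\rangle=\eta M^{-\beta}\langle v,2x-1\rangle+\eta^2M^{-\gamma}\|v\|^2 .
\end{equation}

\section{Analysis of the spectral estimator}

We first compare edge counts with parameters, and then spectral radii with edge counts.

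\subsection{Edge counts}

\begin{lemma}\label{l:edge}
We have $S^m=S_w$ with $w_j=\prod_{i=0}^j\frac{N-i}{N+1+i}$. Moreover, $0\le1-w_j\le\min\{1,(j+1)^2/(N+1)\}$, and $N(1-w_j)\to(j+1)^2$ for fixed $j$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Write $S^m=T^*S_\mu T$, where $S_\mu Q(m)=\int\sgn(m-m')Q(m')\,d\mu(m')$. The operator $S_\mu$ maps $m^j$ to a polynomial of degree $j+1$ with leading coefficient $2/((j+1)(N+1))$. By \eqref{e:mom}, $S^m[x^j]$ has degree at most $j+1$, and its coefficient of $x^{j+1}$ is $2w_j/(j+1)$. For $S$ that coefficient is $2/(j+1)$.

Hence $\langle S^m\phi_j,\phi_i\rangle$ vanishes for $i>j+1$ and equals $w_jc_j$ for $i=j+1$. Antisymmetry determines the other entries. The last assertions follow by writing the factors of $w_j$ as $1-(2i+1)/(N+1+i)$.
\end{proof}

\subsection{Spectral radius}

Define $\xi=\xi(G)$ by
\[
m+\xi=\frac{N(\lambda-1)}{n-2}.
\]
Ranking graphs by $\lambda$ is the same as ranking them by $m+\xi$.

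\begin{lemma}\label{l:xi}
We have $|\xi|\le n^2$ and $\E_p\xi^2\lesssim n^2\log n$ for all $p$. There is a constant $C_1$ such that $\E_p\xi^2\lesssim n+p^{-2}$ for $p\ge C_1\log n/n$. Consequently, $\E_0\xi^2\lesssim n\log^2n$.
\end{lemma}

\begin{proof}
Put $Y=\lambda-1-(n-2)m/N$. Then $|Y|\le n$ and $|\xi|\le n|Y|$. Let $\mathbf A$ be the adjacency matrix, and set
\[
W=\mathbf A-\E_p\mathbf A,\quad \mathbf e=n^{-1/2}(1,\dots,1)^\top,\quad z_i=\mathbf e^\top W^i\mathbf e,\quad d=np .
\]
Then $\Lambda=\lambda+p$ is the largest eigenvalue of $W+d\,\mathbf e\mathbf e^\top$, so $|\Lambda-d|\le\|W\|$ in operator norm. Since $m/N=p+z_1/(n-1)$,
\begin{equation}\label{e:Y}
Y=\Lambda-d-(1-p)-z_1+z_1/(n-1).
\end{equation}

By Theorem 5.2 of \cite{Lei}, there is an absolute constant $C_0\ge1$ such that $\|W\|\le C_0\sqrt{\max(d,\log n)}$ with probability at least $1-n^{-3}$. The complement of this event contributes at most $1/n$ to $\E_pY^2$, so we work on the event. There $|Y|\le1+2\|W\|$, which gives $\E_p\xi^2\lesssim n^2\log n$ when $d\le C_1\log n$, with $C_1=16C_0^2$.

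Now let $d\ge C_1\log n$, so that $\|W\|\le C_0\sqrt d\le d/4$. The eigenvalue equation gives $1=d\,\mathbf e^\top(\Lambda-W)^{-1}\mathbf e$, that is,
\[
\Lambda-d=d\sum_{i\ge1}z_i\Lambda^{-i}.
\]
Since $|z_i|\le\|W\|^i$, the terms with $i\ge4$ sum to $O(1/d)$, and $|\Lambda-d|\lesssim1+|z_1|$. Replacing $\Lambda$ by $d$ in the first two terms, we obtain
\[
\Lambda-d=z_1+\frac{z_2}d+O\Big(\frac{1+z_1^2}d+\frac{|z_3|}{d^2}\Big).
\]
As $\E_pz_2=(n-1)p(1-p)$, equation \eqref{e:Y} gives
\begin{equation}\label{e:Y2}
|Y|\lesssim\frac{|z_2-\E_pz_2|}d+\frac{1+z_1^2}d+\frac{|z_3|}{d^2}.
\end{equation}

We bound the unconditional second moments of these terms. Since $z_1=2(m-Np)/n$, we have $\E_pz_1^4\lesssim1$. Expand $z_i$ as $n^{-1}$ times a sum over walks of length $i$. A pair of walks contributes to a second moment or covariance only if it uses each of its edges at least twice. If it has $r$ distinct edges, its contribution is $O(n^{-2}p^r)$. Pairs with connected union have at most $r+1$ vertices, so together they contribute $O(d^r/n)$.

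Only such pairs, with $r\le2$, contribute to $\Var z_2$. Hence $\Var z_2\lesssim d^2/n$. For $\E_pz_3^2$, the connected pairs have $r\le3$ and contribute $O(d^3/n)=O(d^2)$. In a disconnected pair each walk repeats a single edge, and these pairs contribute $O(n^{-2}n^4p^2)=O(d^2)$.

Thus \eqref{e:Y2} gives $\E_pY^2\lesssim n^{-1}+d^{-2}$, that is, $\E_p\xi^2\lesssim n+p^{-2}$. Integrating the bounds over $p$ finishes the proof.
\end{proof}

The spectral radius may therefore reverse the order of graphs whose edge counts differ by about $\sqrt n$. The next lemma shows that these errors largely cancel.

\begin{lemma}\label{l:comp}
Let $Z=S^\lambda-S^m$, and let $|u|,|v|\le L$. Then
\[
\|Zu\|\lesssim n^{-3/2}\log n,\qquad|\langle Zu,v\rangle|\lesssim n^{-2}\log^{3/2}n .
\]
If $u,v$ also have bounded H\"older norms of a fixed order $\nu\in(0,1]$, the second bound improves to $O(n^{-2})$, and to $o(n^{-2})$ when $\nu=1/2$.
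\end{lemma}

\begin{proof}
We may assume that $n$ is large. Take independent graphs $G,G',G''$ with independent uniform parameters, and put $\delta(G,G')=\sgn(\lambda-\lambda')-\sgn(m-m')$. Then $|\delta|\le2$, and
\begin{equation}\label{e:disc}
\delta(G,G')\ne0\ \Longrightarrow\ |m-m'|\le2\max(|\xi|,|\xi'|).
\end{equation}

Since $Zu(\theta)=\E_0[\delta(G,G')u(\theta')\mid\theta]$, Jensen's inequality bounds $\|Zu\|^2$ by $4L^2$ times the probability that both $\delta(G,G')$ and $\delta(G,G'')$ are nonzero. On that event, the three edge counts are within $4\max(|\xi|,|\xi'|,|\xi''|)$ of each other. Take a union bound over the graph that attains the maximum, and use that the other two counts are uniform. The probability is then at most $3\E_0(8|\xi|+1)^2/(N+1)^2\lesssim n^{-3}\log^2n$. This proves the first bound.

By the antisymmetry of $\delta$,
\[
\langle Zu,v\rangle=\tfrac12\E_0\big[\delta(G,G')\{Tv(m)Tu(m')-Tv(m')Tu(m)\}\big].
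\]
The expression in braces is at most $L\omega(m,m')$ in absolute value, where
\[
\omega(m,m')=|Tu(m)-Tu(m')|+|Tv(m)-Tv(m')|.
\]
At most $4|\xi|$ integers $m'\ne m$ lie within $2|\xi|$ of $m$. By \eqref{e:disc} and the symmetry of $\omega$,
\begin{equation}\label{e:Om}
|\langle Zu,v\rangle|\lesssim\frac1N\int_0^1\E_p[\,|\xi|\Omega\,]\,dp,\qquad\Omega=\max_{|m'-m|\le2|\xi|}\omega(m,m').
\end{equation}

The difference between the beta densities of $\theta$ given $m$ and given $m+1$ is the derivative of $\binom{N+1}{m+1}x^{m+1}(1-x)^{N-m}$. This function is unimodal and vanishes at $0$ and $1$. By Stirling's formula its maximum is $O(m_*^{-1/2})$, where $m_*=1+\min(m,N-m)$. So $\omega(m,m+1)\lesssim m_*^{-1/2}$. Summing when $|m-m'|\le\sqrt{m_*}/2$, and using $\omega\le4L$ otherwise, we get
\[
\Omega\lesssim\min(1,|\xi|/\sqrt{m_*}).
\]

We split the integral in \eqref{e:Om} into three ranges and apply Lemma \ref{l:xi}. Write $p_*=\min(p,1-p)$.
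\begin{itemize}
\item The range $p>1-n^{-2/3}$ contributes $O(n^{-2/3}n^{1/2})=O(1)$.
\item If $p_*\ge n^{-2/3}$, Chernoff's bound gives $m_*\ge Np_*/2$ outside an event of probability $2e^{-Np_*/8}$, which is negligible. This range contributes at most a constant times
\[
1+\int_{p_*\ge n^{-2/3}}\frac{n+p^{-2}}{n\sqrt{p_*}}\,dp\lesssim1 .
\]
\item The range $p<n^{-2/3}$ contributes at most a constant times
\[
\int_0^{n^{-2/3}}(\E_p\xi^2)^{1/2}dp\lesssim\log^{3/2}n+\int_{C_1\log n/n}^{n^{-2/3}}(\sqrt n+p^{-1})\,dp\lesssim\log^{3/2}n .
\]
\end{itemize}
This proves the second bound.

In the H\"older case, couple the beta variables as order statistics of one uniform sample of size $N+1$. Their expected distance is $|m-m'|/(N+2)$, so Jensen's inequality gives $\Omega\lesssim(|\xi|/N)^\nu$. In the third range we then gain the factor $(\E_p\xi^2/N^2)^{\nu/2}\lesssim(\log n/n^2)^{\nu/2}$, and its contribution becomes $O(1)$. If $\nu=1/2$, the whole integral is $O(N^{-1/2}(\E_0\xi^2)^{3/4})=o(1)$.
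\end{proof}

\subsection{Accuracy of the estimator}

Write $\rho_n=\E h_\lambda$, and let
\[
\pi_n=\max_l\mathbb P\big(\sgn(\lambda(G_1^l)-\lambda(G_2^l))\ne\sgn(\Theta_1^l-\Theta_2^l)\big).
\]
Neither quantity depends on $k$. Put $b_n=n^{-\min(\gamma,2)}$ if $\gamma<2$ or $\beta>1/2$, and $b_n=n^{-2}\log^{3/2}n$ otherwise.

\begin{prop}\label{p:spec}
\begin{enumerate}
\item[(i)] For every $F$ with continuous marginals, $\pi_n\to0$ and $\E(\hat\rho_\lambda-\rho)^2\lesssim k^{-1}+\pi_n^2$.
\item[(ii)] Uniformly over $\cF$, $|\rho_n-\rho|\lesssim b_n$. Hence $R(\hat\rho_\lambda)\lesssim k^{-1/2}+b_n$.
\item[(iii)] If $\beta\ge1$ and $F\in\cF$, then as $n\to\infty$,
\[
N(\rho_n-\rho)\to B(F):=-3\sum_{l=1}^2\int_0^1x(1-x)(f_lg_l'-f_l'g_l)\,dx .
\]
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{e:var}, $\E(\hat\rho_\lambda-\rho_n)^2\lesssim1/k$. So it suffices to study $\rho_n-\rho$.

(i) Lemma \ref{l:xi} shows that $\lambda/n\to p$ in probability for each fixed $p$. Since $\Theta_1^l\ne\Theta_2^l$ almost surely, dominated convergence gives $\pi_n\to0$. Also $\mathbb P(h_\lambda\ne h_\Theta)\le2\pi_n$, so $|\rho_n-\rho|\le12\pi_n$.

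(ii) Apply \eqref{e:bias} with $K=S^\lambda-S=Z-S_{\mathbf 1-w}$, where $w$ is as in Lemma \ref{l:edge}. By that lemma and \eqref{e:Sw},
\[
|\langle S_{\mathbf 1-w}f_l,g_l\rangle|\lesssim n^{-\min(\gamma,2)},\qquad\|S_{\mathbf 1-w}f_l\|\lesssim n^{-\min(1+\alpha,2)}.
\]
Lemma \ref{l:comp} bounds the corresponding terms for $Z$. Its H\"older case applies when $\beta>1/2$, by Sobolev embedding. In particular $\|Kf_l\|\lesssim1/n$, and the claim follows.

(iii) Now $\|Kf_l\|=o(1/n)$. Since $H^1\subset C^{1/2}$, we also have $\langle Zf_l,g_l\rangle=o(n^{-2})$. By Lemma \ref{l:edge} and dominated convergence, for $u,v\in H^1$,
\[
N\langle S_{\mathbf 1-w}u,v\rangle\to\sum_j(j+1)^2c_j(u_jv_{j+1}-u_{j+1}v_j).
\]
We claim that the sum equals $\int x(1-x)(uv'-u'v)\,dx$. Both are continuous bilinear forms on $H^1$, so it is enough to take $u=\phi_i$ and $v=\phi_j$. Legendre's equation gives $x(1-x)\phi_j'=-\frac12j(j+1)S\phi_j$. The integral is therefore $\frac12\{i(i+1)+j(j+1)\}\langle S\phi_i,\phi_j\rangle$, which agrees with the sum by \eqref{e:tri}. Now apply \eqref{e:bias}.
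\end{proof}

Part (i) contains Proposition 1 of \cite{Fujita}, with $n_0$ independent of $k$. Part (iii) has the form of a small-noise expansion (compare \cite{Kitagawa}). For the law \eqref{e:fgm} it gives $B(F)=-2\rho$.

Fujita et al.\ compared the spectral radius with several centrality measures by simulation. The following result applies to all features at once.

\begin{prop}\label{p:feature}
With constants independent of the feature $\Phi$,
\[
\sup_{F\in\cF}|\E h_\Phi-\rho|\gtrsim n^{-\min(\gamma,2)}\qquad\text{and}\qquad R(\hat\rho_\Phi)\gtrsim k^{-1/2}+n^{-\min(\gamma,2)} .
\]
\end{prop}

\begin{proof}
The second assertion follows from the first, from \eqref{e:param}, and from $\E\hat\rho_\Phi=\E h_\Phi+O(1/k)$. For the first, we show that the supremum is at least of order $n^{-2}$, and then at least of order $n^{-\gamma}$.

The Kullback--Leibler divergence between ER laws with parameters $x,y\in[1/4,3/4]$ is $O(N(x-y)^2)$. Since $s^\Phi(y,y)=0$, Pinsker's inequality gives
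\begin{equation}\label{e:pinsker}
|s^\Phi(x,y)|\lesssim n|x-y|\qquad(x,y\in[1/4,3/4]).
\end{equation}
By antisymmetry, $\int S^\Phi1=0$ and
\[
\tau:=\langle S^\Phi1,2x-1\rangle=\iint s^\Phi(x,y)(x-y)\,dx\,dy .
\]
We have $\iint|x-y|=1/3$ and $|s^\Phi|\le1$. By \eqref{e:pinsker}, $|s^\Phi|\le1/2$ on a diagonal strip of $[1/4,3/4]^2$ whose width has order $1/n$. Thus $|\tau|\le1/3-cn^{-2}$ for some constant $c>0$. Under \eqref{e:fgm} we have $\E h_\Phi=3\eta\tau^2$ and $\rho=\eta/3$, so the bias is at least $c\eta n^{-2}$ in absolute value.

Next, fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=\int x\zeta=0$. Then $\bar\zeta=S\zeta$ is also in $C_c^\infty(0,1)$ and has integral zero. Let $M=2Jn$, where $J$ is a large fixed integer. Divide $[1/4,3/4]$ into $M/2$ intervals of length $1/M$. Let $\zeta_i,\bar\zeta_i$ be the copies of $\zeta,\bar\zeta$ on the $i$th interval, with their heights unchanged.

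For independent random signs $\epsilon_i$, put $u=\sum\epsilon_i\zeta_i$. Then $v=MSu=\sum\epsilon_i\bar\zeta_i$, and \eqref{e:uv} holds. Under \eqref{e:pert}, the average of $\rho$ over the signs is $\eta^2M^{-\gamma}\|\bar\zeta\|^2/2$ by \eqref{e:rhopert}. On the other hand, $\E h_\Phi=3\tau\eta M^{-\beta}\langle v,S^\Phi f_1\rangle$. Its average over the signs is
\[
3\tau\eta^2M^{-\alpha-\beta}\sum_i\langle\bar\zeta_i,S^\Phi\zeta_i\rangle=O(\eta^2M^{-\gamma}n/M),
\]
because each summand is $O(nM^{-3})$ by \eqref{e:pinsker}. For $J$ large, this is at most half the average of $\rho$. Some choice of signs therefore has bias at least of order $n^{-\gamma}$.
\end{proof}

Propositions \ref{p:spec} and \ref{p:feature} prove \eqref{e:main1}.

\section{An optimal estimator}\label{s:opt}

\subsection{Description of the estimator}

For $j\le N$ put $\hat\phi_j=\sigma_j^{-2}T\phi_j$. This polynomial in $m$ has degree $j$ and satisfies $\E_p\hat\phi_j(m)=\phi_j(p)$. The $\hat\phi_j$ are orthogonal in $L^2(\mu)$, with norms $1/\sigma_j$. For a polynomial $v$ of degree at most $N$, write $\hat v=\sum v_j\hat\phi_j$. Then
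\begin{equation}\label{e:hat}
\E_0(\hat v(m)-v(\theta))^2=\sum_j(\sigma_j^{-2}-1)v_j^2 .
\end{equation}

Fix $0<\kappa\le1/5$ with $\kappa\gamma<1+\beta$. The single choice $\kappa=1/5$ serves whenever $\alpha<4(1+\beta)$, and in particular for all $\alpha=\beta$. Let $D$ be the largest integer in $[0,\min(k,N)]$ with $\sigma_D^{-2}\le k^\kappa$. By \eqref{e:sigma},
\begin{equation}\label{e:D}
D_1:=D+1\gtrsim\min(k,\Delta).
\end{equation}
We replace the sign of a difference of parameters by
\[
\psi(m,m')=\sum_{j<D}c_j\big\{\hat\phi_{j+1}(m)\hat\phi_j(m')-\hat\phi_j(m)\hat\phi_{j+1}(m')\big\}.
\]
With $m_i^l=m(G_i^l)$, the estimator is
\[
\tilde\rho=U(\tilde h),\qquad\tilde h=3\,\psi(m_1^1,m_2^1)\,\psi(m_1^2,m_3^2).
\]

To control its variance when the copula is singular, we need a Nikolskii-type inequality on the grid.

\begin{lemma}\label{l:nik}
A polynomial $Q$ of degree at most $j$ satisfies
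\[
\max_{m=0,\dots,N}|Q(m)|\lesssim(j+1)\|Q\|_{L^2(\mu)},\qquad\max_{[0,1]}|Q|\le(j+1)\|Q\| .
\]
\end{lemma}

\begin{proof}
The second bound follows from $|\phi_i|\le\sqrt{2i+1}$. For the first, let $j\ge1$. If $N\le8j^2$, use $\max|Q(m)|\le\sqrt{N+1}\,\|Q\|_{L^2(\mu)}$. Otherwise, let $H$ be the maximum of $|Q|$ on the interval $[0,N]$. Markov's inequality gives $|Q'|\le2j^2H/N$ there. So $|Q|\ge H/2$ on a subinterval of length $N/(4j^2)$, which contains at least $N/(8j^2)$ integers. Hence $\|Q\|^2_{L^2(\mu)}\gtrsim H^2/j^2$.
\end{proof}

\subsection{Results and analysis}

\begin{prop}\label{p:upper}
There is $c=c(\alpha,\beta,\kappa)>0$ such that, for all $k,n\ge3$,
\begin{equation}\label{e:oracle}
\sup_{F\in\cF}\E(\tilde\rho-\hat\rho_\Theta)^2\lesssim\Delta^{-2\gamma}+k^{-1}(n^{-1}+k^{-c}).
\end{equation}
In particular, $R(\tilde\rho)\lesssim k^{-1/2}+\Delta^{-\gamma}$.
\end{prop}

\begin{proof}
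Let $h=(\tilde h-h_\Theta)/3$. By \eqref{e:var}, it is enough to prove
\begin{align}
|\E h|&\lesssim D_1^{-\gamma},\label{e:a}\\
\max_a\E(\E[h\mid X_a])^2&\lesssim D_1^{-2}+n^{-1}+k^\kappa n^{-2-2\beta}+k^{2\kappa}n^{-2\gamma},\label{e:b}\\
\E h^2&\lesssim k^{4\kappa}\log^2k .\label{e:c}
\end{align}
To see this, put $\vartheta=(1+\beta)/\gamma\le1$ and $c_*=\vartheta-\kappa>0$. Then
\[
k^{\kappa-1}n^{-2-2\beta}=(k^{-c_*}n^{-2\gamma})^\vartheta(k^{-1-c_*})^{1-\vartheta}\le k^{-c_*}n^{-2\gamma}+k^{-1-c_*}.
\]
Both $k^{-c_*}n^{-2\gamma}$ and $k^{2\kappa-1}n^{-2\gamma}$ are $O((n^2\log k)^{-\gamma})$, hence $O(\Delta^{-2\gamma})$. The other terms fit \eqref{e:oracle} by \eqref{e:D}, $\Delta\ge n$ and $4\kappa<1$. The last assertion of the proposition follows because $\E(\hat\rho_\Theta-\rho)^2\lesssim1/k$.

In the rest of the proof, $w_j=1$ for $j<D$ and $w_j=0$ otherwise. We will use that the law of $(\Theta^l,m^l)$ has density at most $L$ with respect to its law under $\E_0$. We will also use that the $j$th coefficients of $S_wu$ and $S_{\mathbf 1-w}u$ are $O((|u_{j-1}|+|u_{j+1}|)/(j+1))$, with $u_{-1}=0$.

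\emph{Proof of \eqref{e:a}.} Unbiasedness of the $\hat\phi_j$ and conditional independence give $\E\tilde h=\rho[S_w]$. By \eqref{e:bias} and \eqref{e:Sw}, $|\E h|\lesssim D_1^{-\gamma}+D_1^{-2-2\alpha}\lesssim D_1^{-\gamma}$.

\emph{Proof of \eqref{e:b}.} For $u\in L^2$, put $e_u(\theta,m)=\widehat{S_wu}(m)-Su(\theta)$. Apply \eqref{e:hat}, using $\sigma_j^{-2}-1\lesssim j^2/n^2$ for $j\le n$ and $\sigma_j^{-2}\le k^\kappa$ for $j\le D$. Together with $\|S_{\mathbf 1-w}u\|\lesssim\|u\|/D_1$, this gives
\begin{equation}\label{e:e2}
\E_0e_u^2\lesssim(D_1^{-2}+n^{-2})\|u\|^2+\mathbf 1_{\{D>n\}}\,k^\kappa n^{-2}\sum_{j\ge n}u_j^2 .
\end{equation}

For $u=f_l$ we also need the fourth moment. For $t=1,2,4,\dots$, let $v^t$ be the part of $S_wf_l$ with Legendre indices $t\le j+1<2t$. Then $\|v^t\|\lesssim t^{-1-\alpha}$. We bound $\widehat{v^t}(m)-v^t(\theta)$ in $L^2$ by \eqref{e:hat}, in $L^\infty$ by Lemma \ref{l:nik}, and in $L^4$ by the geometric mean of these two bounds.
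\begin{itemize}
\item If $t\le n/2$, the three bounds have orders $n^{-1}$, $1$ and $n^{-1/2}$.
\item If $t>n/2$, they have orders $k^{\kappa/2}t^{-1-\alpha}$, $k^{\kappa/2}t^{-\alpha}$ and $k^{\kappa/2}t^{-1/2-\alpha}$.
\end{itemize}
Similarly, the blocks of $S_{\mathbf 1-w}f_l$ have $L^4$ norm $O(t^{-1/2})$, and they vanish unless $t>D_1/2$. Summing over the blocks, we obtain
\begin{equation}\label{e:e4}
\E_0e_{f_l}^4\lesssim D_1^{-2}+n^{-2}\log^4n+k^{2\kappa}n^{-2-4\alpha}.
\end{equation}

With $e_l=e_{f_l}(\Theta_1^l,m_1^l)$, we have
\[
\E[h\mid X_1]=e_1\,Sf_2(\Theta_1^2)+e_2\,Sf_1(\Theta_1^1)+e_1e_2 .
\]
Since $|Sf_l|\le1$, $\beta\le\alpha$ and $2+4\alpha\ge2\gamma$, inequalities \eqref{e:e2} and \eqref{e:e4} and the Cauchy--Schwarz inequality give \eqref{e:b} for $a=1$.

For $a=2$, put $\tilde g(x)=f_1(x)\E[S_wf_2(\Theta^2)\mid\Theta^1=x]$. Integrating out $X_3$, then the graphs of subject 1, and then its parameters, we find
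\[
\E[h\mid X_2]=-\widehat{S_w\tilde g}(m_2^1)+Sg_1(\Theta_2^1)=-e_{\tilde g}(\Theta_2^1,m_2^1)-S(\tilde g-g_1)(\Theta_2^1).
\]
By Jensen's inequality, $\|\tilde g-g_1\|\le L\|S_{\mathbf 1-w}f_2\|\lesssim D_1^{-1-\alpha}$. Thus $\|\tilde g\|\lesssim1$. Moreover, if $D>n$, then $\sum_{j\ge n}\tilde g_j^2\lesssim n^{-2\beta}$. So \eqref{e:e2} gives \eqref{e:b} for $a=2$. The case $a=3$ is symmetric.

\emph{Proof of \eqref{e:c}.} We have $\psi(m,m')=\sum_{j\le D}\widehat{S_w\phi_j}(m)\hat\phi_j(m')$, and therefore
\[
Q(m):=\int\psi(m,m')^2d\mu(m')=\sum_{j\le D}\sigma_j^{-2}\,\widehat{S_w\phi_j}(m)^2 .
\]
The polynomial $\widehat{S_w\phi_j}$ has degree at most $j+1$ and $L^2(\mu)$ norm $O(k^{\kappa/2}/(j+1))$. By Lemma \ref{l:nik}, its square has $L^2(\mu)$ norm $O(k^\kappa/(j+1))$. As $D\le k$, it follows that $\|Q\|_{L^2(\mu)}\lesssim k^{2\kappa}\log k$. Finally,
\[
\E\tilde h^2\le9L^2\,\E[Q(m_1^1)Q(m_1^2)]\le9L^3\|Q\|_{L^2(\mu)}^2 .
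\]
Since $h_\Theta$ is bounded, this proves \eqref{e:c}.
\end{proof}

\begin{prop}\label{p:lower}
For all $k,n\ge3$, there is $F\in\cF$ with $\rho(F)\gtrsim\Delta^{-\gamma}$ and $\chi^2(\mathbb P_F,\mathbb P_0)\le2/k$. Consequently, every estimator satisfies $R(\hat\rho)\gtrsim k^{-1/2}+\Delta^{-\gamma}$.
\end{prop}

\begin{proof}
Set
\[
r=\lceil\alpha\rceil+1,\qquad M=\lceil\Delta\rceil+2r+2,\qquad u=M^rS^r\phi_M,\qquad v=MSu,
\]
where $S^r$ denotes the $r$th power of $S$. By \eqref{e:tri}, for $i\le r+1$ the function $S^i\phi_M$ is a combination of the $\phi_j$ with $|j-M|\le i$. Its coefficients are $O(M^{-i})$, and the coefficient of $\phi_{M+i}$ has exact order $M^{-i}$. So $u$ and $v$ involve only indices $j>\Delta\ge3$, and $\|v\|\asymp1$.

The derivative bounds in \eqref{e:uv} follow from $(Sg)'=2g$. For the uniform bounds, we use Stieltjes' inequality $\max_{[-1,1]}|P_{j+1}-P_{j-1}|\lesssim j^{-1/2}$ (\cite{Szego}, Section 7.33). It says that $\|S\phi_j\|_\infty\lesssim1/j$. Writing $u=M^rS(S^{r-1}\phi_M)$ and $v=M^{r+1}S(S^r\phi_M)$ shows that both are $O(1)$.

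Hence \eqref{e:pert} defines a law $F\in\cF$. Since $\langle v,2x-1\rangle=0$, equation \eqref{e:rhopert} gives $\rho(F)\asymp\Delta^{-\gamma}$.

Relative to uniform parameters, the likelihood ratio of one pair of graphs is
\[
1+\eta M^{-\alpha}Tu(m^1)+\eta M^{-\beta}Tv(m^1)\,T[2y-1](m^2).
\]
Its variance is $O(\eta^2\max_{j>\Delta}\sigma_j^2)$. If $\Delta=n^2$, the maximum is zero. Otherwise it is at most $e^{-\Delta^2/(N+1)}\le k^{-2}$, by \eqref{e:sigma} and $N+1\le n^2/2$. For small $\eta$ we therefore have
\[
\chi^2(\mathbb P_F,\mathbb P_0)\le(1+k^{-2})^k-1\le2/k .
\]
The last assertion follows from \eqref{e:two} and \eqref{e:param}.
\end{proof}

Propositions \ref{p:upper} and \ref{p:lower} prove \eqref{e:main2}. Proposition \ref{p:lower} also shows that a correlation of order $\Delta^{-\gamma}$ can be asymptotically indistinguishable from independence for every test.

\section{Application to large samples of small graphs}

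For fixed $F$, the statistic $\sqrt k(\hat\rho_\Theta-\rho)$ converges to a normal law $\mathcal N(0,V(F))$, possibly degenerate (\cite{Hoeffding}). We now ask when this approximation carries over to the graphs. Say that an estimator is \emph{equivalent to $\hat\rho_\Theta$} if $\sup_{\cF}k\,\E(\hat\rho-\hat\rho_\Theta)^2\to0$. Such an estimator has the same limit law.

\begin{prop}\label{p:clt}
Let $k,n\to\infty$.
\begin{enumerate}
\item[(i)] If $kb_n^2\to0$, then $\hat\rho_\lambda$ is equivalent to $\hat\rho_\Theta$. No $\hat\rho_\Phi$ is equivalent to it unless $k=o(n^{2\min(\gamma,2)})$.
\item[(ii)] If $\beta\ge1$, $F\in\cF$ and $\sqrt k/N\to t<\infty$, then $\sqrt k(\hat\rho_\lambda-\rho)$ converges in law to $\mathcal N(tB(F),V(F))$.
\item[(iii)] If $k=o((n^2\log n)^\gamma)$, then $\tilde\rho$ is equivalent to $\hat\rho_\Theta$. Otherwise no estimator is.
\end{enumerate}
\end{prop}

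\begin{proof}
Applying \eqref{e:var} to $h_\lambda-h_\Theta$ gives
\[
k\,\E\big(\hat\rho_\lambda-\hat\rho_\Theta-(\rho_n-\rho)\big)^2\lesssim\pi_n+k^{-1}.
\]
On $\cF$, the value of $\pi_n$ is at most $L^2$ times its value for uniform marginals, so it tends to zero uniformly. Proposition \ref{p:spec} now yields (ii) and the first part of (i). An estimator equivalent to $\hat\rho_\Theta$ has bias $o(k^{-1/2})$ and variance $O(1/k)$, uniformly over $\cF$. Thus Proposition \ref{p:feature} yields the second part of (i).

The condition in (iii) is the same as $k=o(\Delta^{2\gamma})$. Indeed, either one forces $\log k\lesssim\log n$; both hold along $k\le n$; and $\Delta^2\asymp n^2\log n$ when $\log n\le\log k\lesssim\log n$. Sufficiency follows from \eqref{e:oracle}. Conversely, apply \eqref{e:two} to an equivalent estimator and the law $F$ of Proposition \ref{p:lower}. This gives $\Delta^{-\gamma}\lesssim\rho(F)=o(k^{-1/2})$.
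\end{proof}

For example, with only bounded marginal densities, $\hat\rho_\lambda$ is equivalent to $\hat\rho_\Theta$ exactly when $k=o(n^2)$. With $\beta>1/2$ the range becomes $k=o(n^4)$, and further smoothness does not extend it.

\section{Final remarks}

In the ER model, the spectral estimator of \cite{Fujita} remains accurate when subjects greatly outnumber vertices. Apart from one logarithmic gap, it is rate-optimal among all methods that rank a graph feature. Those methods cannot reduce their worst-case error below order $n^{-2}$. The estimator $\tilde\rho$ continues to improve with $k$, down to order $n^{-2\gamma}$.

The gap occurs when $\gamma\ge2$ and $\beta\le1/2$. There we have shown only that the worst-case bias of $\hat\rho_\lambda$ lies between constant multiples of $n^{-2}$ and $n^{-2}\log^{3/2}n$. The extra factor comes from graphs with edge probability below $n^{-2/3}$ in Lemma \ref{l:comp}. It does not affect \eqref{e:main2}.

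We have not determined sharp constants or studied $\tilde\rho$ numerically. That estimator also depends on the ER model, whereas $\hat\rho_\lambda$ can be computed without choosing a model. The argument for Proposition \ref{p:spec}(i) applies to any family of random graphs for which $\pi_n\to0$. Sharp rates for the other families considered in \cite{Fujita} are not addressed here.

\end{document}
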